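\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb,dsfont}
\usepackage{algpseudocode}

\newcommand{\1}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf The price of irreversible protection in opinion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who protects a social network against manipulation can seldom take back protection already granted. Damonte, Como, and Fagnani showed that this costs nothing when the network is fixed and known and the damage is the opinion displacement. We determine the exact worst-case cost when the network changes arbitrarily and the damage is any convex function, such as polarization or disagreement. The attacker best responds within a Euclidean budget. A rule that protects each source according to the attack energy it received in past breaches spends at most $2+\varepsilon$ times the cheapest protection that is safe in hindsight, and its number of breaches is bounded in terms of that cost. The rule never sees the network. No irreversible policy that eventually restores safety guarantees a factor below $2$ for all network sizes, even if it is randomized and knows the current network. More precisely, we compute the minimax spending for every ratio between the hindsight budget and the baseline protection. For a fixed known network and a positive semidefinite quadratic damage, myopic water-filling is within $5/4$ of the optimal damage at all budgets. In that setting, $e$ times the budget above the baseline suffices to match the optimum, and the constant $e$ is sharp for polarization.
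\end{abstract}

\section{Introduction}
Media literacy programs, moderation teams, and the auditing of news sources are slow investments. Once they have been spent on one part of a social network, they cannot be moved to another. Meanwhile, people change whom they follow, and an adversary who wanted to shift opinions last year may want to divide them this year. The planner may not even know the network that she is defending.

Much of the theory of targeting interventions is static: a known network, one objective, and one budget determine an optimal allocation \cite{GGG,Preciado}. For the Friedkin-Johnsen model \cite{FJ}, Gaitonde, Kleinberg, and Tardos \cite{GKT} introduced a min-max problem in which a defender makes individual nodes more costly to manipulate. They showed that it can be solved by convex programming.

Damonte, Como, and Fagnani \cite{DCF} found the structure of the solution when the damage is the opinion displacement. Under a connectivity assumption, the optimal protection rises from a baseline by water-filling, and for large budgets it is proportional to a centrality vector. Their key result is that every entry is nondecreasing in the budget. A defender can thus invest step by step and never regret a past investment. They list other damages, polarization in particular, as an open direction. Water-filling solutions for general quadratic indices have since been obtained for uncorrelated random shocks, where the objective is separable \cite{DCCF}. That paper announces a companion on correlated shocks, which we have not seen.

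In this paper we ask what irreversibility costs in general. The defender faces an arbitrary sequence of networks, convex damage functions, and tolerances, and she can only add protection. We compare her spending with the cheapest protection that would have kept all damages within their tolerances. Solving the static problem again after each change can lose a factor of order $\sqrt m$, where $m$ is the number of sources (Example \ref{ex:myopic}). The problem is an instance of online covering, for which the general linear and semidefinite algorithms guarantee a factor $O(\log m)$ \cite{BN,EKN}.

The main contribution is the exact solution of this problem, in the worst case over the number of sources. The best factor on the total budget is $2$. Against a best-responding attacker, it is approached by a decentralized rule in which each source only records how hard it was hit during breaches. We also find the whole dependence on the baseline. If the hindsight optimum exceeds the baseline by a fraction $b$, then the minimax spending exceeds it by an explicit fraction $\Gamma(b)$. This behaves as $b\ln(1/b)$ for low budgets and as $2b$ for high budgets. The lower bound already holds for the displacement model of \cite{DCF}.

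We then return to a fixed known network with a positive semidefinite quadratic damage. For polarization, optimal protections need not be nested. We show that nested protections can match the optimum at all budgets with $e$ times the budget above the baseline, and in general with no less. With no additional budget, myopic water-filling loses at most a factor $5/4$ in damage. Finally, we find the sharp online constants for $\ell_p$ attack budgets and for the allocation of curing rates against epidemics.

Several ingredients have precedents. A factor $2$ for a diagonal scaling that grows over time appears in the analysis of adaptive gradient methods \cite{DHS,MS}. The exponential phase of our rule is the multiplicative update of online covering \cite{BN}. The online lower bounds use random nested sets, as in \cite{KVV}, and their constants are those of the Hardy-type inequalities for power means of Knopp and Carleman \cite{Knopp}. The constant $e$ for a fixed network comes from randomized online bidding \cite{CKNY}, and the new point there is that polarization realizes that problem. The factor $5/4$ improves on the $e/(e-1)$ that the classical greedy argument \cite{NWF} would give.

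Section \ref{sec:model} sets up the model, and Section \ref{sec:results} states the results. Section \ref{sec:examples} contains examples, and Section \ref{sec:conclusion} lists open questions. The longer proofs follow the references.

\textbf{Notation:} $M'$ is the transpose of $M$, $\1$ is the all-one vector, and $[x]$ is the diagonal matrix with diagonal $x$. Inequalities and reciprocals of vectors are entrywise. We write $\rho(\cdot)$ for the spectral radius, $\lambda_{\max}(\cdot)$ for the largest eigenvalue of a symmetric matrix, and $a_+=\max\{a,0\}$.

\section{Model and problem statement}\label{sec:model}
As in \cite{DCF}, the opinions of $n$ agents exposed to $m$ sources follow
\[
x(k+1)=Ax(k)+Bu,\qquad \rho(A)<1,
\]
and converge to $x=Mu$, where $M=(I-A)^{-1}B$. The input is
\begin{equation}\label{input}
u=[\nu]^{-1/2}\omega,\qquad \|\omega\|_2\le1 .
\end{equation}
The attacker chooses $\omega$. The defender chooses the protection $\nu\ge d$ and pays $\1'\nu$. The baseline $d$ has positive entries, and we put $D=\1'd$.

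The game is repeated in rounds $t=1,2,\dots$. Round $t$ has its own matrix $M_t$, performance index $f_t$, and tolerance $\ell_t$. We call $F_t(u)=f_t(M_tu)$ the \emph{damage} and $(F_t,\ell_t)$ the \emph{scenario}. No relation between different scenarios is assumed, and the matrices may have entries of any sign.

\begin{assumption}\label{as:convex}
Every $F_t:\R^m\to\R$ is convex, and $F_t(0)<\ell_t$.
\end{assumption}\medskip

The worst-case damage is
\begin{equation}\label{phi}
\phi_t(\nu)=\max_{\|\omega\|_2\le1}F_t\big([\nu]^{-1/2}\omega\big).
\end{equation}
A protection $\nu$ is \emph{safe} for scenario $t$ if $\phi_t(\nu)\le\ell_t$. The function $\phi_t$ is continuous and nonincreasing, and all sufficiently large protections are safe. The \emph{hindsight budget} is
\begin{equation}\label{hindsight}
C_T=\min\{\1'\nu:\ \nu\ge d,\ \phi_t(\nu)\le\ell_t\ \ \forall t\le T\}.
\end{equation}

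A \emph{policy} chooses protections $d\le\nu(1)\le\nu(2)\le\cdots$ without knowing future scenarios. Round $t$ is a \emph{breach} if $\nu(t)$ is not safe for scenario $t$. Thus $C_T$ is what a defender with perfect foresight has to spend to avoid all breaches. A policy is \emph{sound} if it has almost surely finitely many breaches on every eventually constant sequence of scenarios.

Our lower bounds hold for all sound policies, including randomized ones that see scenario $t$ before choosing $\nu(t)$. Our rules use much less information. After round $t$, source $i$ learns only whether there was a breach and the attack $\omega_i(t)$ on itself.

\begin{assumption}\label{as:best}
The attack $\omega(t)$ is a maximizer in \eqref{phi} for $\nu=\nu(t)$.
\end{assumption}\medskip

\subsection{Example (Friedkin-Johnsen dynamics)}
Let $P$ be a stochastic matrix and let $\lambda_i\in[0,1)$ be the susceptibility of agent $i$. The model of \cite{FJ} has $m=n$, $A=[\lambda]P$, and $B=I-[\lambda]$. The index $x'Qx$ is the displacement for $Q=I$ and the polarization for $Q=I-\1\1'/n$. It is the disagreement when $Q$ is the Laplacian of an undirected network \cite{MMT}. In these cases $F(u)=u'Hu$, where $H=M'QM$ is positive semidefinite, and
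\begin{equation}\label{quadratic}
\begin{split}
\phi(\nu)&=\lambda_{\max}\big([\nu]^{-1/2}H[\nu]^{-1/2}\big)\\
&=\max_{\|z\|_2=1}\sum_i\frac{(H^{1/2}z)_i^2}{\nu_i}.
\end{split}
\end{equation}
The analysis in \cite{DCF} relies on $H$ having nonnegative entries, which fails for polarization and disagreement. Assumption \ref{as:convex} also covers nonzero nominal opinions and nonquadratic indices such as $\max_{i,j}|x_i-x_j|$.

\section{Main results}\label{sec:results}
Throughout, we fix $\varepsilon>0$ and the step size
\[
\tau=\varepsilon\min_id_i .
\]
The starting point is that a breach gives information on every safe protection, even to a defender who does not know the scenario.

\begin{lemma}\label{lem:breach}
Let Assumptions \ref{as:convex} and \ref{as:best} hold. If round $t$ is a breach and $\nu^*$ is safe for scenario $t$, then $\|\omega(t)\|_2=1$ and
\begin{equation}\label{key}
\sum_i\omega_i(t)^2\,\frac{\nu_i(t)}{\nu_i^*}\le1 .
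\end{equation}
\end{lemma}\medskip

In words, the sources on which the attacker spends its energy are, on average, not overprotected. This suggests investing in proportion to that energy.

\begin{proposition}\label{prop:linear}
Let Assumptions \ref{as:convex} and \ref{as:best} hold. Start from $\nu(1)=d$ and, after each breach, add $\tau\omega_i(t)^2$ to every $\nu_i$. Then $\1'\nu(T+1)\le(2+\varepsilon)C_T$ for all $T$, and there are at most $(2+\varepsilon)C_T/\tau$ breaches up to round $T$.
\end{proposition}
\begin{proof}
Let $\nu^*$ attain \eqref{hindsight}. A breach increases $\1'\nu$ by $\tau$. It increases $\nu_i^2$ by at most $(2+\varepsilon)\tau\omega_i^2\nu_i$, so by \eqref{key} it increases $\sum_i\nu_i^2/\nu_i^*$ by at most $(2+\varepsilon)\tau$. Initially this sum is at most $D$. By the Cauchy-Schwarz inequality,
\[
\frac{(\1'\nu)^2}{C_T}\le\sum_i\frac{\nu_i^2}{\nu_i^*}\le(2+\varepsilon)\1'\nu .
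\]
Both claims follow.
\end{proof}

When $C_T$ is close to $D$, the relevant quantity is the spending above the baseline, and a finer rule is needed. For $\alpha\ge1$, define $\Lambda_\alpha$ and $\eta_\alpha>0$ by
\begin{equation}\label{constants}
\Lambda_\alpha=\frac{(1+\alpha)^2}{2\alpha},\qquad
\alpha\,\eta_\alpha e^{\eta_\alpha}=e^{1/\alpha-\Lambda_\alpha}.
\end{equation}
We drop the subscript when $\alpha$ is fixed. Since $\Lambda\ge2$, we have $\alpha\eta<1$, and
\begin{equation}\label{s0}
s_0:=\ln\frac1{\alpha\eta}=\eta+\Lambda-\frac1\alpha>0 .
\end{equation}
Consider the response curve
\begin{equation}\label{Y}
Y(s)=\begin{cases}1+\eta e^s,&0\le s\le s_0,\\
1+(1+s-s_0)/\alpha,&s\ge s_0.\end{cases}
\end{equation}
The rule in Figure \ref{fig:rule} applies this curve to the energy that each source has received in past breaches. The additional protection of a source first grows exponentially in that energy and then linearly.

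\begin{figure}[h]
\begin{algorithmic}[1]
\Procedure{Protect source $i$}{$d_i,\alpha,\tau$}
\State $E_i\gets0$
\For{$t=1,2,\dots$}
\State $\nu_i(t)\gets d_i\,Y(E_i/d_i)$
\If{round $t$ is a breach}
\State $E_i\gets E_i+\tau\,\omega_i(t)^2$
\EndIf
\EndFor
\EndProcedure
\end{algorithmic}
\caption{The two-phase rule, run separately at each source.}
\label{fig:rule}
\end{figure}

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:convex} and \ref{as:best} hold, and let $\alpha\ge1$. For every $T$, the two-phase rule satisfies
\begin{equation}\label{upper}
\1'\nu(T+1)-D\le\Lambda_\alpha\big((1+\varepsilon)C_T-D\big)+\eta_\alpha D .
\end{equation}
If $X$ denotes the right-hand side, there are at most $(s_0D+\alpha X)/\tau$ breaches up to round $T$. In particular, the rule is sound.
\end{theorem}\medskip

\begin{remark}
A defender who knows the current scenario can compute best responses herself and run the rule until the protection is safe. She then obtains \eqref{upper} with no actual breach, whatever the attacker does.
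\end{remark}\medskip

The next result shows that the constants in \eqref{constants} are exact. For $b>0$, put
\begin{equation}\label{Gamma}
\Gamma(b)=\min_{\alpha\ge1}\ (\Lambda_\alpha b+\eta_\alpha).
\end{equation}

\begin{theorem}\label{th:lower}
Let $b,\delta>0$, let $m$ be sufficiently large, and let $d=\1$. For every sound policy there is a deterministic sequence of scenarios, of some length $T$, such that
\[
C_T\le(1+b)D,\qquad \E[\1'\nu(T)]\ge(1+\Gamma(b)-\delta)D .
\]
All these scenarios have a single agent, $A=0$, a nonnegative $B$, the displacement as damage, and tolerance $1$.
\end{theorem}\medskip

\begin{corollary}\label{cor:minimax}
Under Assumptions \ref{as:convex} and \ref{as:best}, for every $b>0$,
\[
\sup_{m,d}\ \inf_{\substack{\text{sound}\\ \text{policies}}}\
\sup_{\substack{\text{scenarios},\,T:\\ C_T\le(1+b)D}}
\frac{\E[\1'\nu(T)]-D}{D}=\Gamma(b).
\]
Moreover, $2b\le\Gamma(b)\le2b+0.279$, and $\Gamma(b)\sim b\ln(1/b)$ as $b\to0$. The infimum of the constants $\kappa$ for which sound policies can guarantee $\E[\1'\nu(T)]\le\kappa C_T$, for all $m$ and $d$, is $2$.
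\end{corollary}\medskip

To approach $\Gamma(b)$, the defender tunes $\alpha$ to $b$. The bound \eqref{upper} for a fixed $\alpha$, and hence the factor $2$, needs no such knowledge.

We now turn to the setting of \cite{DCF}, in which the network is fixed and known and only the budget grows. Let $H\ne0$ be positive semidefinite, let $\phi$ be as in \eqref{quadratic}, and put
\[
V(c)=\min\{\phi(\nu):\ \nu\ge d,\ \1'\nu=c\},\qquad c\ge D.
\]
A myopic defender starts from $d$ and receives the budget in equal installments. She adds each of them to the current protection so as to minimize $\phi$. After linear interpolation, her protection is a nondecreasing $1$-Lipschitz function of the total budget $c$. A \emph{water-filling path} is a locally uniform limit of such functions as the installment tends to zero. Such paths exist by the Arzel\`a-Ascoli theorem. For the displacement with irreducible $H$, the results of \cite{DCF} imply that they are exactly optimal.

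\begin{theorem}\label{th:fixed}
Let $H\ne0$ be positive semidefinite.
\begin{enumerate}
\item[(i)] Every water-filling path satisfies $\phi(\nu(c))\le\frac54V(c)$ for all $c\ge D$.
\item[(ii)] There is a nondecreasing family $\hat\nu(\beta)\ge d$, $\beta\ge0$, with
\[
\1'\hat\nu(\beta)\le D+e\beta,\qquad \phi(\hat\nu(\beta))\le V(D+\beta).
\]
\item[(iii)] For every $\kappa<e$, statement (ii) with $\kappa$ in place of $e$ fails for the polarization of some Friedkin-Johnsen model with a symmetric, entrywise positive $P$, all $\lambda_i=1/2$, and $d=\1$.
\end{enumerate}
\end{theorem}\medskip

By (iii), the monotonicity theorem of \cite{DCF} does not extend to polarization. Item (iii) concerns matching the optimal damage exactly, and the differences in damage in its construction are small. We do not claim that $5/4$ is sharp.

The last result extends Proposition \ref{prop:linear} to three variants of the model. In each of them, $C_T$ is the least cost of a protection $\nu\ge d$ that is safe for the first $T$ scenarios. The defender starts from $d$ and, after each breach, adds $\tau w$ to her protection, where $w$ is the probability vector specified below.

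\begin{theorem}\label{th:variants}
In each of the following cases, $\1'\nu(T+1)\le(1+\varepsilon)\kappa C_T$, and there are at most $(1+\varepsilon)\kappa C_T/\tau$ breaches up to round $T$.
\begin{enumerate}
\item[(i)] \emph{Imperfect attacker.} The damages are positive semidefinite quadratic forms, and $\ell_t>0$. The attack is a unit vector that achieves at least $(1-\delta)\phi_t(\nu(t))$, where $0\le\delta\le1/25$. A breach now means that the realized damage exceeds $\ell_t$. Here $w_i=\omega_i^2$ and $\kappa=2(1+2\sqrt\delta)^2$.
\item[(ii)] \emph{Other attack budgets.} For some $1<p<\infty$, \eqref{input} is replaced by $u=[\nu]^{-1/p}\omega$ with $\|\omega\|_p\le1$, and Assumptions \ref{as:convex} and \ref{as:best} hold for this input. Here $w_i=|\omega_i|^p$ and $\kappa=(p/(p-1))^{p-1}$.
\item[(iii)] \emph{Epidemics.} A scenario is a nonnegative contact matrix $K_t$, and the curing rates $\nu$ are safe if $\rho([\nu]^{-1}K_t)\le1$. Take an irreducible diagonal block of $[\nu]^{-1}K_t$ that attains the spectral radius. Here $w$ is the normalized entrywise product of its left and right Perron vectors, extended by zero, and $\kappa=e$.
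\end{enumerate}
In cases (ii) and (iii), sound policies cannot guarantee a constant smaller than $\kappa$ for all $m$.
\end{theorem}

\section{Examples}\label{sec:examples}
The first example shows that repeating the static optimum is a poor policy on a changing network. The second evaluates the trade-off in Theorem \ref{th:upper}. The third shows that convexity cannot be dropped.

\begin{example}\label{ex:myopic}
Take sources $0,1,\dots,N$ with $N\ge4$, and $d=\1$. In scenario $t=1,\dots,N$, a single agent holds the opinion
\[
x=(1-N^{-1/2})u_0+N^{-1/2}u_t .
\]
She mostly listens to source $0$, and a little to the source of the day. The damage is $x^2$ and the tolerance is $1/N$, so safety means
\[
\frac{(1-N^{-1/2})^2}{\nu_0}+\frac1{N\nu_t}\le\frac1N .
\]
The cheapest safe choice is $\nu_0=N-\sqrt N$ and $\nu_t=\sqrt N$, proportional to the centrality of \cite{DCF}. A defender who always makes the cheapest safe addition therefore spends at least $N^{3/2}$. However, $\nu_0=2N$ and $\nu_1=\dots=\nu_N=2$ is safe for all scenarios and costs $4N$. The myopic defender loses a factor of at least $\sqrt N/4$, while the rule of Proposition \ref{prop:linear} spends at most $(8+4\varepsilon)N$, however long each scenario lasts.
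\end{example}\medskip

\begin{example}
The table lists some solutions of \eqref{constants}, with $\eta_\alpha$ rounded up.
\begin{center}
\begin{tabular}{|c|cccc|}
\hline
$\alpha$&1&2&4&8\\ \hline
$\Lambda_\alpha$&2&2.25&3.125&5.0625\\
$\eta_\alpha$&0.279&0.081&0.014&0.0009\\ \hline
\end{tabular}
\end{center}
Suppose that perfect foresight would require $5\%$ more than the baseline. With $\alpha=4$ and small $\varepsilon$, the two-phase rule spends less than $17.1\%$ more than the baseline, whatever the size of the networks.
\end{example}\medskip

\begin{example}
For the nonconvex damage $F(u)=\min_{i\in S}u_i^2$, safety means $\sum_{i\in S}\nu_i\ge1/\ell$. Let $S$ lose one random source at a time, as in the proof of Lemma \ref{lem:nested} below. The source removed from a safe set of size $k$ carries on average at least $1/(k\ell)$. In hindsight it suffices to protect the last source, so $C_T\le D+1/\ell$. For small $\ell$, every sound policy loses a factor of order at least $\ln m$.
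\end{example}

\section{Conclusion}\label{sec:conclusion}
For convex damages and a best-responding attacker, we have computed the minimax cost of protecting a changing network by irreversible investments. It is at most twice the hindsight budget, and its dependence on the baseline is given by \eqref{Gamma}. In the worst case, knowing the current network saves no budget compared with observing where successful attacks land.

Two questions remain open. The first is the best factor in damage that nested protections can guarantee on a fixed network, which by Theorem \ref{th:fixed} is at most $5/4$. The second is the exact minimax spending for a given finite number of sources.

\begin{thebibliography}{99}
\bibitem{GGG} A. Galeotti, B. Golub, and S. Goyal, ``Targeting interventions in networks,'' \emph{Econometrica}, vol. 88, 2020.
\bibitem{Preciado} V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. J. Pappas, ``Optimal resource allocation for network protection against spreading processes,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, 2014.
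\bibitem{FJ} N. E. Friedkin and E. C. Johnsen, ``Social influence and opinions,'' \emph{J. Math. Sociol.}, vol. 15, 1990.
\bibitem{GKT} J. Gaitonde, J. Kleinberg, and \'E. Tardos, ``Adversarial perturbations of opinion dynamics in networks,'' arXiv:2003.07010, 2020.
\bibitem{DCF} L. Damonte, G. Como, and F. Fagnani, ``Targeting interventions for displacement minimization in opinion dynamics,'' arXiv:2209.06481, 2022.
\bibitem{DCCF} L. Damonte, L. Cianfanelli, G. Como, and F. Fagnani, ``Targeting interventions for volatility reduction in network systems, Part I: Idiosyncratic shocks,'' arXiv:2610.33230, 2026.
\bibitem{BN} N. Buchbinder and J. Naor, ``Online primal-dual algorithms for covering and packing,'' \emph{Math. Oper. Res.}, vol. 34, 2009.
\bibitem{EKN} N. Elad, S. Kale, and J. Naor, ``Online semidefinite programming,'' in \emph{Proc. ICALP}, 2016.
\bibitem{DHS} J. Duchi, E. Hazan, and Y. Singer, ``Adaptive subgradient methods for online learning and stochastic optimization,'' \emph{J. Mach. Learn. Res.}, vol. 12, 2011.
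\bibitem{MS} H. B. McMahan and M. Streeter, ``Adaptive bound optimization for online convex optimization,'' in \emph{Proc. COLT}, 2010.
\bibitem{KVV} R. M. Karp, U. V. Vazirani, and V. V. Vazirani, ``An optimal algorithm for on-line bipartite matching,'' in \emph{Proc. STOC}, 1990.
\bibitem{Knopp} K. Knopp, ``\"Uber Reihen mit positiven Gliedern,'' \emph{J. London Math. Soc.}, vol. 3, 1928.
\bibitem{CKNY} M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, ``Incremental medians via online bidding,'' \emph{Algorithmica}, vol. 50, 2008.
\bibitem{NWF} G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, ``An analysis of approximations for maximizing submodular set functions I,'' \emph{Math. Program.}, vol. 14, 1978.
\bibitem{MMT} C. Musco, C. Musco, and C. E. Tsourakakis, ``Minimizing polarization and disagreement in social networks,'' in \emph{Proc. WWW}, 2018.
\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
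\bibitem{Kingman} J. F. C. Kingman, ``A convexity property of positive matrices,'' \emph{Quart. J. Math.}, vol. 12, 1961.
\end{thebibliography}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:breach}]
We treat the input $u=[\nu]^{-1/p}\omega$ with $\|\omega\|_p\le1$, for any $1<p<\infty$. Put $\gamma=1/(p-1)$ and drop the index $t$. The available inputs form the set $\mc U_\nu=\{u:\sum_i\nu_i|u_i|^p\le1\}$. By H\"older's inequality,
\[
h_\nu(g):=\max_{u\in\mc U_\nu}g'u=\Big(\sum_i|g_i|^{1+\gamma}\nu_i^{-\gamma}\Big)^{1/(1+\gamma)} .
\]
Let $u$ be the attacker's input and $g$ a subgradient of $F$ at $u$, so that $g'(\tilde u-u)\le F(\tilde u)-F(u)$ for all $\tilde u$. The right-hand side is nonpositive on $\mc U_\nu$. It is negative on $\mc U_{\nu^*}$, where $F\le\ell<F(u)$. Hence
\[
h_{\nu^*}(g)<g'u=h_\nu(g).
\]
In particular $g\ne0$, and the equality case of H\"older's inequality gives $|\omega_i|^p=|g_i|^{1+\gamma}\nu_i^{-\gamma}/h_\nu(g)^{1+\gamma}$. Therefore $\|\omega\|_p=1$ and
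\begin{equation}\label{keyp}
\sum_i|\omega_i|^p\Big(\frac{\nu_i}{\nu_i^*}\Big)^{\gamma}
=\Big(\frac{h_{\nu^*}(g)}{h_\nu(g)}\Big)^{1+\gamma}<1 .
\end{equation}
The lemma is the case $p=2$.
\end{proof}

The curve \eqref{Y} is designed to satisfy the following scalar inequality.

\begin{lemma}\label{lem:scalar}
For all $v\ge1$ and $s\ge0$,
\[
Y(s)-1\le\eta+\Lambda(v-1)+\int_0^s\Big(\frac{Y(z)}v-1\Big)dz .
\]
\end{lemma}
\begin{proof}
Put $y_1=1+1/\alpha$. We have $Y(0)=1+\eta$ and $1+dY/ds=\min\{Y,y_1\}$. The claim is therefore
\[
\int_0^s\Big(\min\{Y(z),y_1\}-\frac{Y(z)}v\Big)dz\le\Lambda(v-1).
\]
The integrand is nonnegative until $Y$ reaches $y_1v$, and negative afterwards. So the largest value of the integral is
\[
\Big(1-\frac1v\Big)\int_0^{s_0}Y(z)\,dz+\alpha\int_{y_1}^{y_1v}\Big(y_1-\frac yv\Big)dy .
\]
By \eqref{s0}, $\int_0^{s_0}Y=s_0+1/\alpha-\eta=\Lambda$. The second term equals $\alpha y_1^2(v-1)^2/(2v)=\Lambda(v-1)^2/v$. The two terms add up to $\Lambda(v-1)$.
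\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\nu^*$ attain \eqref{hindsight}, and put $v_i=(1+\varepsilon)\nu_i^*/d_i\ge1$. Consider
\[
W=\sum_id_i\int_0^{E_i/d_i}\Big(\frac{Y(z)}{v_i}-1\Big)dz,
\]
which is initially zero. The slope of $Y$ is at most $1$, so $\nu_i(t+1)\le\nu_i(t)+\tau\le(1+\varepsilon)\nu_i(t)$. Since $Y$ is increasing, a breach in round $t\le T$ increases $W$ by at most
\begin{align*}
&\tau\sum_i\omega_i(t)^2\Big(\frac{\nu_i(t+1)}{(1+\varepsilon)\nu_i^*}-1\Big)\\
&\qquad\le\tau\sum_i\omega_i(t)^2\Big(\frac{\nu_i(t)}{\nu_i^*}-1\Big)\le0,
\end{align*}
by Lemma \ref{lem:breach}. Hence $W\le0$ after round $T$. Apply Lemma \ref{lem:scalar} with $v=v_i$ and $s=E_i/d_i$, multiply by $d_i$, and sum over $i$. This gives \eqref{upper}.

Each breach adds $\tau$ to $\sum_iE_i$. By \eqref{Y}, $s\le s_0+\alpha(Y(s)-1)$ for all $s\ge0$, so $\sum_iE_i\le s_0D+\alpha X$. This bounds the number of breaches. On an eventually constant sequence $C_T$ is bounded, so the rule is sound.
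\end{proof}

The online lower bounds share one construction. For $\gamma>0$, let
\[
\mc M_\gamma(v_1,\dots,v_k)=\Big(\frac1k\sum_{j=1}^kv_j^{-\gamma}\Big)^{-1/\gamma},
\]
and let $\mc M_0$ be the geometric mean. None of these exceeds the arithmetic mean.

\begin{lemma}\label{lem:nested}
Let $d=\1$ and $\gamma\ge0$. Suppose that for every nonempty set $S$ of sources and every $a>0$ there is a scenario in which $\nu$ is safe if and only if $\mc M_\gamma((\nu_i)_{i\in S})\ge a$. Let $v_1,\dots,v_m\ge1$ and $\delta>0$. For every sound policy there is a finite deterministic sequence of such scenarios with $C_T\le\sum_kv_k$ and
\[
\E[\1'\nu(T)]\ge(1-\delta)\sum_{k=1}^m\mc M_\gamma(v_1,\dots,v_k).
\]
\end{lemma}
\begin{proof}
Order the sources uniformly at random as $i_1,\dots,i_m$. Put $S_k=\{i_1,\dots,i_k\}$ and $a_k=\mc M_\gamma(v_1,\dots,v_k)$. Present the scenarios $(S_k,a_k)$ in the order $k=m,m-1,\dots,1$. The protection $\nu^*_{i_k}=v_k$ is safe for all of them.

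By soundness, we can repeat scenario $k$ so many times that, given $S_m,\dots,S_k$, the protection is safe in its last round with probability at least $1-\delta$. The number of repetitions depends only on $S_m,\dots,S_k$. Given these sets and the random choices of the policy so far, $i_k$ is uniform in $S_k$. If the protection is safe, its arithmetic mean on $S_k$ is at least $a_k$. Since protection is never withdrawn, $\E[\nu_{i_k}(T)]\ge(1-\delta)a_k$. Sum over $k$, and fix an ordering for which the expected spending is at least its average.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Take one agent and $A=0$. Let $B$ have entries $\sqrt{a/|S|}$ on $S$ and zero elsewhere. The worst-case displacement is $(a/|S|)\sum_{i\in S}1/\nu_i$. With tolerance $1$, Lemma \ref{lem:nested} applies with $\gamma=1$.

For $\alpha>1$, put $\xi=\eta/(1+\eta)$ and $x_1=(1+\alpha)\xi$. Then $x_1<1$, because $\alpha\eta<1$. The quantity $x_1/(\alpha-1)$ is continuous in $\alpha$. It tends to $\infty$ as $\alpha\to1$ and to $0$ as $\alpha\to\infty$. Choose $\alpha$ so that it equals $b$. Define
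\[
v(x)=\max\{1,(x_1/x)^{1/\alpha}\},\qquad v_k=v(k/m).
\]
Since $v$ is nonincreasing, $\sum_kv_k\le m\int_0^1v=(1+b)m$.

For $0<x\le1$, as $m\to\infty$, the harmonic mean of $v_1,\dots,v_{\lceil xm\rceil}$ tends to
\[
y(x)=\frac{x}{\int_0^x1/v}=\begin{cases}(1+1/\alpha)v(x),&x\le x_1,\\ x/(x-\xi),&x\ge x_1.\end{cases}
\]
Direct integration gives
\[
\int_0^{x_1}(y-1)=2b,\qquad
\int_{x_1}^1(y-1)=\xi\ln\frac{1-\xi}{\alpha\xi}=\xi s_0 .
\]
By \eqref{s0}, $s_0=1+\eta+(\alpha^2-1)/(2\alpha)$. Moreover,
\[
\xi(1+\eta)=\eta,\qquad
\xi\,\frac{\alpha^2-1}{2\alpha}=\frac{(\alpha-1)^2}{2\alpha}\,b=(\Lambda-2)b .
\]
Thus $\int_0^1y=1+\Lambda b+\eta\ge1+\Gamma(b)$. By Fatou's lemma,
\[
\liminf_{m\to\infty}\frac1m\sum_{k=1}^m\mc M_1(v_1,\dots,v_k)\ge1+\Gamma(b).
\]
Lemma \ref{lem:nested}, with a sufficiently small error parameter, concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
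The identity follows from Theorem \ref{th:upper}, with $\varepsilon\to0$, and Theorem \ref{th:lower}. The two bounds on $\Gamma$ follow from $\Lambda_\alpha\ge2=\Lambda_1$ and $\eta_1<0.279$.

Since $\eta<1$ and $1\le\alpha\le2\Lambda$, \eqref{constants} gives
\[
e^{-\Lambda-1}/(2\Lambda)\le\eta\le e^{1-\Lambda}.
\]
For small $b$, the choice $\Lambda=\ln(1/b)$ yields $\Gamma(b)\le b\ln(1/b)+eb$. Conversely, fix $\delta>0$. For small $b$, every $\Lambda\le(1-\delta)\ln(1/b)$ has $\eta\ge b\ln(1/b)$. Hence $\Gamma(b)\ge(1-\delta)b\ln(1/b)$.

The last claim follows from Proposition \ref{prop:linear} and from the fact that $(1+\Gamma(b))/(1+b)\to2$ as $b\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
By \eqref{quadratic}, $\phi$ is convex and nonincreasing in $\nu$, Lipschitz on $\{\nu\ge d\}$, and sublinear as a function of $1/\nu$.

(i) The case $c=D$ is trivial. Fix $c>D$ and a minimizer $\nu^*$ for $V(c)$. Put $\sigma_i=d_i/\nu_i^*\in(0,1]$ and
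\[
\psi_\theta(\sigma)=\max_{s\ge\sigma}s(\theta-s)_+,\qquad
\Psi(\theta)=\sum_i\nu_i^*\psi_\theta(\sigma_i).
\]
For $\nu\ge d$, let $r=V(c)/\phi(\nu)$. Then $r\ge r_0:=V(c)/\phi(d)\ge\min_i\sigma_i$. Suppose that $r\le4/5$, and put $\theta=\theta(r)=\min\{1,3r/2\}$. Since $\theta>\min_i\sigma_i$, we have $\Psi(\theta)>0$.

For $0<\zeta<1$, define $\tilde\nu$ by $1/\tilde\nu=(1-\zeta\theta)/\nu+\zeta/\nu^*$. Sublinearity gives
\[
\phi(\tilde\nu)\le\big(1-\zeta(\theta-r)\big)\phi(\nu).
\]
With $s_i=\nu_i/\nu_i^*\ge\sigma_i$, we also have
\[
\sum_i(\tilde\nu_i-\nu_i)_+\le\frac{\zeta}{1-\zeta}\sum_i\nu_i(\theta-s_i)_+\le\frac{\zeta\,\Psi(\theta)}{1-\zeta}.
\]
An installment $h$ thus pays for the entrywise maximum of $\nu$ and $\tilde\nu$ when $\zeta=h/(\Psi(\theta)+h)$. So a myopic step increases $r$ by at least $hr(\theta-r)/(\Psi(\theta)+h)$.

Suppose that a water-filling path has $r<4/5$ at budget $c$. Along the path, $r$ is Lipschitz and nondecreasing. Summing the previous bound and letting $h\to0$ shows that its derivative is at least $r(\theta-r)/\Psi(\theta)$ almost everywhere on $[D,c]$. Therefore
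\begin{equation}\label{time}
c-D\le\int_{r_0}^{4/5}\frac{\Psi(\theta(r))}{r(\theta(r)-r)}\,dr\le\sum_i\nu_i^*J(\sigma_i),
\end{equation}
where, splitting the integral at $r=2/3$,
\[
J(\sigma)=3\int_0^1\frac{\psi_\theta(\sigma)}{\theta^2}\,d\theta+\psi_1(\sigma)\ln2 .
\]
Note that $\psi_\theta(\sigma)$ equals $\sigma(\theta-\sigma)_+$ if $\theta\le2\sigma$, and $\theta^2/4$ otherwise. For $\sigma\ge1/2$, the inequality $\ln(1/\sigma)\le(1-\sigma)/\sqrt\sigma$ gives
\begin{align*}
J(\sigma)&=3\sigma\big(\ln(1/\sigma)-1+\sigma\big)+\sigma(1-\sigma)\ln2\\
&\le(1-\sigma)\big(3\sqrt\sigma-(3-\ln2)\sigma\big)\\
&\le\frac{9(1-\sigma)}{4(3-\ln2)}\le0.98\,(1-\sigma).
\end{align*}
For $\sigma\le1/2$, $J(\sigma)=(3+\ln2)/4-3(1-\ln2)\sigma$. This affine function satisfies the same final bound at $0$ and $1/2$, hence in between. Since $\sum_i\nu_i^*(1-\sigma_i)=c-D$, \eqref{time} gives $c-D\le0.98(c-D)$, a contradiction.

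(ii) Let $d+x(s)$ be a measurable selection of minimizers for $V(D+s)$, and put
\[
\hat\nu(\beta)=d+\int_0^{e\beta}x(s)\,\frac{ds}s .
\]
This family is nondecreasing and costs $D+e\beta$. For $\beta>0$, it dominates the average of $d+x(s)$ under the probability measure $ds/s$ on $[\beta,e\beta]$. Convexity and monotonicity give $\phi(\hat\nu(\beta))\le V(D+\beta)$.

(iii) Fix $q>1$, integers $1\le L<K$, and $0<\delta<1/(2K)$. Put $N=2^K$. The agents are the pairs $(k,\chi)$, with a block index $1\le k\le R$ and $\chi\in\{-1,1\}^K$, so that $m=RN$. For $1\le j\le K$, let
\[
a_{jk}=0\quad(k<j),\qquad a_{jk}=\delta^jq^{-k}\quad(j\le k\le K).
\]
For $k>K$, choose equal values $a_{jk}\ge0$ such that $\sum_ka_{jk}=1$. Take $R$ so large that these values are at most $\delta^jq^{-K}$. The vectors
\[
z^j_{(k,\chi)}=\chi_j\sqrt{a_{jk}/N},\qquad j=1,\dots,K,
\]
are orthonormal and orthogonal to $\1$. Let $Z$ have these columns.

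Put $h=(2-1/(2m))^{-2}$. For small $\zeta>0$, define $p_j\in(0,1/m)$ by $(2-p_j)^{-2}=h(1+\zeta\delta^j)$, and let
\[
P=\frac1m\1\1'+\sum_{j=1}^Kp_jz^j(z^j)' .
\]
The sum has operator norm less than $1/m$, so $P$ is entrywise positive, symmetric, and stochastic. Here $M=(2I-P)^{-1}$. The polarization matrix $H$ has eigenvalue $h(1+\zeta\delta^j)$ on $z^j$, and its other eigenvalues are $0$ and $1/4<h$.

We use first-order perturbation theory \cite{Kato}. If a symmetric matrix $H_0$ has largest eigenvalue $h$, and the columns of $Z$ are an orthonormal basis of the corresponding eigenspace, then $\lambda_{\max}(H_0+U)=h+\lambda_{\max}(Z'UZ)+O(\|U\|^2)$ for symmetric $U$. Taking for $H_0$ the matrix $H$ at $\zeta=0$, we get, uniformly for $y$ in bounded sets,
\begin{gather*}
\phi(\1+\zeta y)=h\big(1+\zeta\mu(y)\big)+O(\zeta^2),\\
\mu(y)=\lambda_{\max}\big([(\delta,\dots,\delta^K)]-Z'[y]Z\big).
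\end{gather*}
Let $y$ equal $q^j$ on block $j$ and zero elsewhere. Then $Z'[y]Z$ is diagonal, with entries $\delta,\dots,\delta^j,0,\dots,0$. So $\mu(y)\le\delta^{j+1}$, and $\1+\zeta y$ costs $\beta_j=\zeta Nq^j$ above the baseline.

Suppose that (ii) holds with the constant $\kappa$, and write $\hat\nu(\beta_j)=\1+\zeta y(j)$. Then $y(j)\ge0$ and $\1'y(j)\le\kappa Nq^j$, a bound independent of $\zeta$. For $\zeta$ small enough it follows that $\mu(y(j))\le2\delta^{j+1}$. Let $s_k(j)$ be the sum of $y(j)$ over block $k$, divided by $Nq^k$, where all blocks beyond $K$ are merged into block $K$. The $j$-th diagonal entry of the matrix defining $\mu(y(j))$ is at least $\delta^j(1-\sum_{k\ge j}s_k(j))$. Hence, for $j=1,\dots,K$,
\begin{equation}\label{bidding}
\sum_{k=j}^Ks_k(j)\ge1-2\delta,\qquad \sum_{k=1}^Kq^{k-j}s_k(j)\le\kappa .
\end{equation}

Let $\Delta_{kl}=s_k(l)-s_k(l-1)\ge0$, with $s_k(0)=0$, and put
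\[
\Sigma=\sum_{l=1}^{K-L}\sum_{k=l}^K(k-l+1)\Delta_{kl}.
\]
Summing the first inequality in \eqref{bidding} over $j\le K-L$ gives $\Sigma\ge(1-2\delta)(K-L)$. Summing the second over all $j$ gives
\begin{align*}
\kappa K&\ge\frac{1-q^{-L}}{q-1}\sum_{l=1}^{K-L}\sum_{k=l}^Kq^{k-l+1}\Delta_{kl}\\
&\ge e\,\frac{\ln q}{q-1}\,(1-q^{-L})\,\Sigma,
\end{align*}
where we used $q^x\ge ex\ln q$. Thus
\[
\kappa\ge e\,\frac{\ln q}{q-1}\,(1-q^{-L})\Big(1-\frac LK\Big)(1-2\delta).
\]
Choose $q$ close to $1$, then $L$ large, then $K$ large, and then $\delta$ small. The right-hand side becomes arbitrarily close to $e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:variants}]
Let $\nu^*$ attain $C_T$. In each case we exhibit a nondecreasing function $g$ on $(0,\infty)$ with three properties. It is nonpositive on $(0,1]$. The integral $G(s)=\int_0^sg$ is finite, and positive for $s>\kappa$. Finally, at every breach,
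\begin{equation}\label{general}
\sum_iw_i\,g(\nu_i/\nu_i^*)\le0 .
\end{equation}

This suffices. Put $\bar\nu=(1+\varepsilon)\nu^*$. The sum $\sum_i\bar\nu_iG(\nu_i/\bar\nu_i)$ is initially nonpositive. Since $\nu_i(t+1)/\bar\nu_i\le\nu_i(t)/\nu_i^*$, \eqref{general} shows that it never increases. As $G$ is convex, Jensen's inequality gives $G(\1'\nu/\1'\bar\nu)\le0$, so $\1'\nu\le\kappa\1'\bar\nu$. Each breach costs $\tau$, which bounds their number.

(i) Let $\tilde H=[\nu]^{-1/2}H[\nu]^{-1/2}/\phi(\nu)$, whose eigenvalues lie in $[0,1]$, and let $\tilde\omega=\tilde H\omega$. Then
\[
\|\omega-\tilde\omega\|_2^2\le\omega'(I-\tilde H)\omega\le\delta .
\]
Safety of $\nu^*$ means $\lambda_{\max}(H^{1/2}[\nu^*]^{-1}H^{1/2})\le\ell$. With $u=[\nu]^{-1/2}\omega$, at a breach we have $\ell<u'Hu\le\phi(\nu)$, and so
\[
\sum_i\tilde\omega_i^2\frac{\nu_i}{\nu_i^*}
=\frac{u'H[\nu^*]^{-1}Hu}{\phi(\nu)^2}\le\frac{\ell\,u'Hu}{\phi(\nu)^2}\le1 .
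\]
By the triangle inequality, $\sum_i\omega_i^2\min\{\nu_i/\nu_i^*,4\}\le(1+2\sqrt\delta)^2=\kappa/2$. Since $2\le\kappa<4$, we can take $g(s)=\min\{s,4\}-\kappa/2$.

(ii) By \eqref{keyp}, we can take $g(s)=s^\gamma-1$ with $\gamma=1/(p-1)$. The positive zero of $G$ is $(1+\gamma)^{1/\gamma}=\kappa$.

(iii) Let $\varrho(\nu)$ be the spectral radius of the chosen block. By Kingman's theorem \cite{Kingman}, the spectral radius of a matrix whose entries are log-convex or identically zero is log-convex. So $\ln\varrho$ is convex in $(\ln\nu_i)_i$. By the formula for the derivative of a simple eigenvalue, its gradient is $-w$. Hence
\[
\sum_iw_i\ln(\nu_i/\nu_i^*)\le\ln\varrho(\nu^*)-\ln\varrho(\nu)<0 .
\]
We can take $g=\ln$, and the positive zero of $G$ is $e$.

For the lower bounds we use Lemma \ref{lem:nested}. In case (ii), the damage $|\sum_{i\in S}u_i|$ has worst-case value $(\sum_{i\in S}\nu_i^{-\gamma})^{1/(1+\gamma)}$. With suitable tolerances, the lemma applies with $\gamma=1/(p-1)$. In case (iii), take a directed cycle on $S$ with all weights equal to $a$. The spectral radius is $a/\mc M_0((\nu_i)_{i\in S})$, so the lemma applies with $\gamma=0$. Let $v_k=m/k$. In both cases $\mc M_\gamma(1,1/2,\dots,1/k)\sim\kappa/k$ as $k\to\infty$. Since the harmonic series diverges, the ratio of $\sum_k\mc M_\gamma(v_1,\dots,v_k)$ to $\sum_kv_k$ tends to $\kappa$ as $m\to\infty$.
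\end{proof}

\end{document}
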